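# The Optimal Truncation Level as an Identification Boundary, and the Exact Minimax Risk for Integrated Variance Under Hölder Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the integrated variance of an Itô semimartingale from $n=1/h$ equally spaced observations on $[0,1]$. The jumps have activity index at most $Y\in(1,2)$. The squared volatility is bounded, bounded away from zero and $H$-Hölder, with arbitrary leverage. For $0<H<1-Y/2$ we show that
$$\varepsilon_H=\sqrt{(2-Y-2H)\,\sigma^2h\log\tfrac1h}$$
is the size up to which jumps can be confused with volatility. In the Brownian plus $Y$-stable model, all jumps below any fixed fraction of $\varepsilon_H$ can be traded for an $H$-Hölder fluctuation of the volatility, with a vanishing change in the law of the sample. To first order, no larger amount of jump variation can be traded. As $H\downarrow0$, $\varepsilon_H$ becomes the leading term of the threshold that minimizes the conditional mean square error. We also find the exact asymptotic minimax risk, under a bound on the $Y$-th moment of the small jumps, for every $H\ne1-Y/2$. Below this value the risk is an explicit multiple of $(\log n/n)^{1-Y/2}$, and recentred truncated realized variances come arbitrarily close to the constant. Above it the risk is a multiple of $n^{-(1-Y/2)}$, with a constant given by a variational formula.

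## 1. Introduction

Consider a log price that evolves as an Itô semimartingale (SM),
$$dX_t=a_t\,dt+\sigma_t\,dW_t+dJ_t,\qquad t\in[0,1],\tag{1}$$
where $W$ is a Brownian motion (BM) and $J$ collects the jumps. We observe the increments $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, with $t_i=ih$ and $h=1/n$. The target is the integrated variance $IV=\int_0^1\sigma_t^2dt$, which measures the Brownian part of the price risk. The truncated realized variance of [15],
$$TRV(\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2I_{\{|\Delta_iX|\le\varepsilon\}},$$
attributes the increments above $\varepsilon$ to jumps and the others to volatility.

Where to put $\varepsilon$ is well understood when $\sigma$ is constant and $J$ is a symmetric $Y$-stable Lévy process. The threshold minimizing the mean square error was found to first order in [7]. Our starting point is [9], where the mean square error conditional on the jump path (cMSE) is minimized. Up to higher order terms, the minimizer is
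$$\bar\varepsilon_h=\sqrt{(2-Y)\sigma^2h\log\tfrac1h+(Y-1)\sigma^2h\log\log\tfrac1h}.\tag{2}$$
These results compare thresholds with one another, in a model with known volatility. They do not tell us whether the level (2) reflects a limitation of truncation or a limitation of the data. Could another method separate smaller jumps from an unknown stochastic volatility?

The available evidence suggests that it could. If the small jumps are assumed to be stable-like, debiasing restores the rate $n^{-1/2}$ under further conditions ([13]; [2]). Without such structure, Jacod and Reiß [12] proved the lower bound $(n\log n)^{-(1-Y/2)}$ for $Y>1$, and attained it for Lévy processes with the empirical characteristic function. This is smaller than the variation $(\log n/n)^{1-Y/2}$ of the jumps below (2). Recently Liu [14, Corollary 3.9] showed that jumps which react to the price raise the lower bound to $n^{-(1-Y/2)}$. He also attained the rate of [12] when the volatility is an Itô process and the jump compensator is regular at the sampling scale. These results give no constants, and the matching upper bounds do not cover rough volatility.

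The aim of this paper is to answer the question exactly when $Y\in(1,2)$, and $\sigma^2$ is $H$-Hölder with values in $[c_-,c_+]\subset(0,\infty)$. There are two main findings.

First, let $0<H<1-Y/2$ and take the model of [9]. The jumps that can be exchanged for $H$-Hölder volatility, without a detectable change in the sample, are to first order those below
$$\varepsilon_H=\sqrt{(2-Y-2H)\sigma^2h\log\tfrac1h}\tag{3}$$
(Theorem 2 and Corollary 1). Thus the leading term of (2) is the limit, as $H\downarrow 0$, of a boundary that applies to every statistical procedure.

Second, let $R_n$ be the minimax root mean square error when, in addition, the drift is bounded and the jump kernel satisfies $\int(|x|^Y\wedge1)F_t(dx)\le L$. Theorem 3 states that
$$R_n\sim\begin{cases}\dfrac L2\Big((2-Y-2H)\,c_+\dfrac{\log n}{n}\Big)^{1-Y/2},&0<H<1-Y/2,\\[2ex]\kappa_YL\Big(\dfrac{c_+}{n}\Big)^{1-Y/2},&1-Y/2<H\le1,\end{cases}\tag{4}$$
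where $\kappa_Y\in(0,\infty)$ is defined in (11). In the first regime no estimator improves on suitably recentred truncation, even in the constant. With $H$ near $0.1$, as reported in [10], this regime covers $1<Y<1.8$, a range that includes typical estimates of the jump activity ([1]).

The level (3) can be read off the normal means interpretation of the model given in [9]. After division by $\sigma\sqrt h$, the increments are normal variables, and a fraction of about $h^{1-Y/2}$ of them have a sizeable mean. A volatility that responds to the price within a sampling interval can distort the Gaussian density $\phi$ by a relative amount $h^H$. Means of size $K$ can therefore be hidden when $h^{1-Y/2}\ll h^H\phi(K)$, which leads to (3). The difficulty is that this comparison fails in the far tail, where the sample still contains polynomially many observations. We repair the tail exactly, with a negligible amount of larger jumps, and only then let the volatility act.

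Several tools come from elsewhere. Martingales with prescribed marginals are built with jumps in [11] and with local volatility in [6]. Price-reactive jumps were used for lower bounds in [14]. Local thresholds with a Gaussian correction appear in [3]. Our least favourable Lévy measure is analogous to the least favourable priors for sparse normal means in [4], and the duality behind $\kappa_Y$ is in the spirit of [5].

Section 2 contains the assumptions and three lemmas. In Section 3 we expand the error of a feasible threshold estimator. Section 4 establishes the identification boundary. Section 5 gives the minimax risk and isolates the role of leverage. The proofs are in Appendix A.

## 2. The framework and some preliminary results

Fix $Y\in(1,2)$, $H\in(0,1]$, positive constants $A,\Lambda,L$, and $0<c_-<c_+$. In (1) the jumps of size at most $1$ are compensated, and the jump measure has compensator $F_t(dx)dt$ with $F$ predictable. We put $c_t=\sigma_t^2$. The following bounds are meant to hold a.s. for all times.

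**A1.** $|a_t|\le A$, $\ c_-\le c_t\le c_+$, and $|c_t-c_s|\le\Lambda|t-s|^H$.

**A2.** $\int(x^2\wedge\varepsilon^2)F_t(dx)\le L\varepsilon^{2-Y}$ for all $\varepsilon\in(0,1]$.

**A2′.** $\int(|x|^Y\wedge1)F_t(dx)\le L$.

Let $\mathcal W$ be the class of SMs, on any filtered space, that satisfy A1 and A2. Let $\mathcal S$ be the class satisfying A1 and A2′.

**Remark.** A2′ is the jump condition of [12]. It implies A2, so $\mathcal S\subset\mathcal W$. A $Y$-stable process satisfies A2 for a suitable $L$. No independence between $\sigma$, $W$ and $J$ is assumed.

**Some further notation.** We set
$$\beta=1-\tfrac Y2\in(0,\tfrac12),\qquad \ell=\log n,\qquad p=h^\beta,\qquad B_n=(h\ell)^\beta,\qquad V_t(\varepsilon)=\int_{|x|\le\varepsilon}x^2F_t(dx).$$
The variable $U$ is standard normal and independent of everything else, $\phi_t$ is the $N(0,t)$ density, and $\phi=\phi_1$. We write $E_s$ and $P_s$ for conditioning on $\mathcal F_s$. For functions of time and space, primes denote space derivatives. We use the norms
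$$\|G\|_{C^2}=\|G\|_\infty+\|G'\|_\infty+\|G''\|_\infty,\qquad\|g\|_Y=\int(1+|y|^Y)|g(y)|dy,$$
and $\|\cdot\|_2$ for the norm of $L^2(P)$. The positive constants $C$ and $\delta$ may change from line to line. All estimates hold for large $n$, uniformly over the class considered.

Put $Z_i=\Delta_iX/\sqrt h$. For fixed $i$ and $s=t_{i-1}$, consider the rescaled path $Z(t)=(X_{s+th}-X_s)/\sqrt h$, $t\in[0,1]$. When working with it, we also index $a$, $c$ and $V$ by rescaled time. Its jump kernel $\tilde F_t$ satisfies $\int_{|x|\le y}x^2\tilde F_t(dx)=V_t(y\sqrt h)$. By A2, for $0<y\le h^{-1/2}$,
$$\int(x^2\wedge y^2)\tilde F_t(dx)\le Lpy^{2-Y},\qquad\int_{y<|x|\le h^{-1/2}}|x|\tilde F_t(dx)\le Cpy^{1-Y}.\tag{5}$$
The second bound follows by integrating the tail estimate contained in the first.

Let $\gamma>0$ and a smooth $G$ with $\|G\|_{C^2}<\infty$ be $\mathcal F_s$-measurable. Set $u(t,z)=EG(z+\sqrt{\gamma(1-t)}\,U)$, where the expectation is over $U$ only. Itô's formula gives
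$$E_sG(Z_i)-EG(\sqrt\gamma U)=\int_0^1E_s\Big[\frac{c_t-\gamma}2u''+\sqrt h\,a_tu'+\int Du(t,Z(t);x)\tilde F_t(dx)\Big]dt.\tag{6}$$
Here $u',u''$ are evaluated at $(t,Z(t))$, and
$$Du(t,z;x)=u(t,z+x)-u(t,z)-xu'(t,z)I_{\{|x|\le h^{-1/2}\}}.$$
Since $\sqrt h\le p$, (6) and (5) with $y=1$ yield the first lemma.

**Lemma 1.** *Let $X\in\mathcal W$. If $|c-\gamma|\le\eta$ on $[t_{i-1},t_i]$, then*
$$|E_sG(Z_i)-EG(\sqrt\gamma U)|\le C\|G\|_{C^2}(\eta+p).$$

We need a preliminary estimator of the spot variance. Fix a smooth $\vartheta:[0,\infty)\to[0,2]$ with $\vartheta(x)=x$ on $[0,1]$ and $\vartheta$ constant on $[3,\infty)$. For a window $k$ and $i>k$, let
$$\hat c_i=\frac1k\sum_{j=i-k}^{i-1}\ell^2\vartheta(Z_j^2/\ell^2).$$

**Lemma 2.** *Let $X\in\mathcal W$ and $d_k=C\ell^3(k^{-1/2}+(kh)^H+p)$, with $C$ large enough. Then*
$$P_{t_{i-k-1}}\big(|\hat c_i-c_{t_{i-1}}|>d_k\big)\le2n^{-4}.$$

The last lemma adds a prescribed mass to the marginals of a martingale, using jumps only. Fix a smooth even probability density $b$ supported in $[-1,1]$. For $\rho\ge0$ with $\|\rho\|_Y<\infty$, define
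$$e[\rho](y)=\rho(y)-b(y)\int\rho+\Big(b(y)\int(x-y)\rho(x)dx\Big)'.$$
This function has zero mass and zero first moment. The difference $e[\rho]-\rho$ is supported in $[-1,1]$ and bounded by $C\|\rho\|_Y$. It depends on $\rho$ only through its mass and first moment.

**Lemma 3.** *Let $0<s_1-s_0\le1$ and $\gamma\in[1,2]$. Let $g$ be a probability density with finite mean such that $\phi_{\gamma(t-s_0)}*g\ge c_0>0$ on $[-1,1]$ for all $t\in[s_0,s_1]$. Let $\rho_t\ge0$ be jointly measurable, with $\sup_t\|\rho_t\|_Y$ sufficiently small in terms of $c_0$. Then there is a martingale on $[s_0,s_1]$, with constant squared volatility $\gamma$ and marginal densities*
$$g_t=\phi_{\gamma(t-s_0)}*g+\int_{s_0}^t\phi_{\gamma(t-s)}*e[\rho_s]\,ds,\tag{7}$$
*whose jump kernel at position $z$ is at most $Cc_0^{-1}I_{\{|z|\le1\}}\rho_t(z+x)dx$.*

## 3. A feasible threshold estimator and the asymptotic behaviour of its error

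Take $k=\lceil\ell^8\rceil$. For $\alpha>0$ define
$$\widehat{IV}_n(\alpha)=\frac1{1-\tau_n}\sum_{i>k}(\Delta_iX)^2I_{\{(\Delta_iX)^2\le\alpha\hat c_ih\ell\}},\qquad\tau_n=P\big(\chi_3^2>\alpha\ell\,\chi_k^2/k\big),\tag{8}$$
with independent chi-square variables. The deterministic factor restores the Brownian mass removed by truncation. The estimator uses none of the constants of the class. We compare its error with
$$Q(\alpha)=\int_0^1V_t\big(\sqrt{\alpha c_th\ell}\big)dt,$$
the predictable quadratic variation of the jumps below the threshold.

**Theorem 1.** *Let $0<H<\beta$, $\alpha>2-Y-2H$, and $0<\alpha_-<\alpha<\alpha_+$. Then*
$$\sup_{X\in\mathcal W}\Big\|\operatorname{dist}\big(\widehat{IV}_n(\alpha)-IV,\ [Q(\alpha_-),Q(\alpha_+)]\big)\Big\|_2=o(B_n).\tag{9}$$

**Remark 1.** When $\alpha<2-Y$, the discarded Brownian mass is $n^{-\alpha/2+o(1)}$, which is polynomially larger than $B_n$. It must therefore be restored with polynomial relative accuracy, although $\hat c_i$ has only logarithmic accuracy. This is possible because the law of the studentized increment is free of $\sigma$ when the volatility is constant and there are no jumps.

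## 4. The threshold as an identification boundary

The next result shows that the restriction on $\alpha$ in Theorem 1 comes from the data.

**Theorem 2.** *Let $X$ be a Lévy process with triplet $(a,\sigma^2,\nu)$, where $\sigma>0$ and $\nu$ satisfies A2; $\nu$ may depend on $n$. Let $0<H<\beta$, $0<\alpha<2-Y-2H$, and $\varepsilon=\sqrt{\alpha\sigma^2h\ell}$. There is $\delta>0$ such that, for large $n$, some Itô SM $X^n$ has the following properties.*

*(i) The laws of the $n$ increments of $X$ and of $X^n$ are within $1/n$ in total variation.*

*(ii) The quantities $\sup_t|a^n_t-a|$, $\sup_t|c^n_t-\sigma^2|$ and the $H$-Hölder seminorm of $c^n$ are at most $n^{-\delta}$.*

*(iii) $X^n$ has finitely many jumps, all larger than $\varepsilon$ in absolute value. Its jump kernel is $\nu|_{\{|x|>\varepsilon\}}+F^*_t$, where $F^*_t\ge0$ and $\int|x|^YF_t^*(dx)\le n^{-\delta}$.*

*(iv) Its integrated variance satisfies $\big\|IV^n-\sigma^2-\int_{|x|\le\varepsilon}x^2\nu(dx)\big\|_2=o(p)$.*

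Now let $X=\sigma W+J$ be the model of [9], with Lévy density $C_0|x|^{-1-Y}$ and $Y\in(1,2)$. Call a sequence $(X^n)$ an *$H$-twin* of $X$ if it lies in a single class $\mathcal W$ with exponents $Y$ and $H$ (the other constants are arbitrary), and the total variation distance between the laws of the two samples tends to $0$. With $\varepsilon_H$ as in (3), put
$$v_H=\int_{|x|\le\varepsilon_H}x^2\nu(dx)=\frac{2C_0}{2-Y}\,\varepsilon_H^{2-Y}.$$

**Corollary 1.** *Let $0<H<\beta$ and $\theta>0$. Every $H$-twin of $X$ satisfies*
$$P\big(IV^n>\sigma^2+(1+\theta)v_H\big)\to0,$$
*and some $H$-twin satisfies*
$$P\big(IV^n>\sigma^2+(1-\theta)v_H\big)\to1.$$

*Proof.* The second claim is Theorem 2 with $\alpha$ slightly below $2-Y-2H$. For the first, take $\alpha$ and $\alpha_+$ slightly above this value. By Theorem 1, $\widehat{IV}_n(\alpha)\le\sigma^2+(1+\theta/2)v_H$ with probability tending to one under $X$, and hence also under $X^n$. Theorem 1 applied to $X^n$ gives $IV^n\le\widehat{IV}_n(\alpha)+o_P(B_n)$, and $v_H\asymp B_n$. ∎

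**Remark 2.** As usual for minimax lower bounds, the twin depends on $n$. Its volatility converges to the constant $\sigma$ in $H$-Hölder norm. Hence the constants $\Lambda$ and $c_\pm$ play no part in the location of the boundary.

## 5. The exact minimax risk and the role of leverage

Define
$$R_n=\inf_{T_n}\sup_{X\in\mathcal S}\|T_n-IV\|_2,\tag{10}$$
where $T_n$ ranges over the measurable functions of the increments.

For measurable $f$ with $|f(y)|\le C(1+|y|^Y)$, let $u_f(t,z)=Ef(z+\sqrt{1-t}\,U)$, and put
$$S^\pm_f(t,z)=\sup_{x\ne0}\frac{\pm\big[u_f(t,z+x)-u_f(t,z)-xu_f'(t,z)\big]}{|x|^Y},\qquad I^\pm(f)=\int_0^1ES_f^\pm(t,\sqrt t\,U)\,dt.$$
Letting $x\to0$ shows that $S_f^\pm\ge0$. Set
$$\kappa_Y=\tfrac12\inf\big\{I^+(f)+I^-(f):\ f\in C_c^\infty(\mathbb R),\ Ef''(U)=2\big\}.\tag{11}$$

**Theorem 3.** *Let $Y\in(1,2)$. Then $0<\kappa_Y<\infty$, and as $n\to\infty$:*

*(a) if $0<H<\beta$, then $R_n\sim\frac L2\big((2-Y-2H)c_+h\ell\big)^\beta$;*

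*(b) if $H=\beta$, then $R_n\asymp h^\beta$;*

*(c) if $\beta<H\le1$, then $R_n\sim\kappa_YL(c_+h)^\beta$.*

*In case (a), for each $\alpha>2-Y-2H$, the estimator $\widehat{IV}_n(\alpha)-\frac L2(\alpha c_+h\ell)^\beta$ has maximal risk at most $(1+o(1))\frac L2(\alpha c_+h\ell)^\beta$.*

**Remark 3.** The cMSE constant $\alpha=2-Y$ is the smallest one that satisfies the condition of Theorem 1 for all $H\in(0,\beta)$. With this choice the recentred estimator is asymptotically within the factor $(\beta/(\beta-H))^\beta$ of the minimax risk, and this factor tends to $1$ as $H\downarrow0$. The order of the lower bound in (b) and (c) is due to [14].

We finally identify the source of regime (a). Say that the jumps are *exogenous* if, for each $i$, $\Delta_iJ$ and $(W_t-W_{t_{i-1}})_{t\in[t_{i-1},t_i]}$ are conditionally independent given $\mathcal F_{t_{i-1}}$. Say that there is *no leverage* if the path of $c$ is $\mathcal F_0$-measurable. Both properties hold, for a suitable filtration, if $J$ is a Lévy process and $\sigma,W,J$ are independent.

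**Proposition 1.** *Restrict the supremum in (10) to processes with exogenous jumps.*

*(a) If $0<H<\beta$, the minimax risk is still of exact order $B_n$.*

*(b) If $H>\beta$, it is $O((n\log n)^{-\beta})$. The same bound holds for every $H>0$ if the class is further restricted to processes with no leverage.*

So regime (a) is produced by roughness and leverage together, and it does not need price-reactive jumps. We have not determined the constant at $H=\beta$, a closed form for $\kappa_Y$, or the constants in Proposition 1.

## APPENDIX A: MAIN PROOFS

### A.1. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The function $G(z)=\ell^2\vartheta(z^2/\ell^2)$ has $\|G\|_{C^2}\le C\ell^2$, and $EG(\sqrt\gamma U)=\gamma+O(h)$ for $\gamma\le c_+$. By Lemma 1, each summand of $\hat c_i$ has conditional mean, given its past, within $C\ell^2((kh)^H+p)$ of $c_{t_{i-1}}$. The summands lie in $[0,2\ell^2]$, so the Azuma–Hoeffding inequality gives the claim. ∎

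*Proof of Lemma 3.* We first record a general fact. Let $N(t,z,dx)$ be a kernel with $\int(1+|x|)N(t,z,dx)$ bounded. There is a martingale $Z$ with any given integrable initial law, squared volatility $\gamma$, and jump kernel $N(t,Z(t-),dx)$. Indeed, the jumps are obtained by thinning a Poisson process, and the bounded compensating drift by Girsanov's theorem. By Itô's formula the marginals $\mu_t$ satisfy
$$\mu_t=\phi_{\gamma(t-s_0)}*\mu_{s_0}+\int_{s_0}^t\!\iint\mathcal K_{\gamma(t-s)}(\cdot-z,x)\,N(s,z,dx)\,\mu_s(dz)\,ds,\tag{12}$$
where $\mathcal K_w(y,x)=\phi_w(y-x)-\phi_w(y)+x\phi_w'(y)$. The integrand at time $s$ has total variation at most $C(t-s)^{-1/2}$ times that of $\mu_s$. By Gronwall's lemma, (12) has only one solution that is bounded in total variation.

Now $e[\rho_t]\ge-C\|\rho_t\|_Y$, so the function (7) is at least $c_0/2$ on $[-1,1]$. Take
$$N(t,z,dx)=\frac{b(z)}{g_t(z)}\,\rho_t(z+x)\,dx\quad\text{for }|z|\le1,$$
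and $N=0$ otherwise. Direct integration gives $\iint\mathcal K_w(\cdot-z,x)N(s,z,dx)g_s(z)dz=\phi_w*e[\rho_s]$. Thus $g_t$ solves (12), and $\mu_t=g_t$. ∎

### A.2. Proof of Theorem 1

Fix $\theta\in(0,1/10)$ so small that
$$\omega:=(1-2\theta)\alpha/2>\beta-H,\qquad(1-2\theta)^3\alpha>\alpha_-,\qquad(1+2\theta)^3\alpha<\alpha_+.$$
Below, $\delta$ and the meaning of "large $n$" may depend on $\theta$, but constants that multiply $\theta$ do not.

Fix $i>k$, and put $s=t_{i-1}$, $s'=t_{i-k-1}$, $\gamma=c_{s'}$ and $v=\sqrt{\alpha\hat c_i\ell}$. On $[s',t_i]$ we have $|c-\gamma|\le\eta:=\Lambda((k+1)h)^H=n^{-H+o(1)}$. The choice of $\omega$ gives
$$n^{o(1)}\big(\eta n^{-\omega}+pn^{-\omega}+\eta p\big)=o(p).\tag{13}$$
By Lemma 2, the event $\mathcal G=\{|\hat c_i/\gamma-1|\le\theta\}\in\mathcal F_s$ satisfies $P_{s'}(\mathcal G^c)\le2n^{-4}$. Write
$$\Gamma(x)=E[U^2I_{\{U^2>x\}}]=P(\chi_3^2>x),\qquad IV_i=n\!\int_{t_{i-1}}^{t_i}\!c_t\,dt,\qquad Q_i^\pm=n\!\int_{t_{i-1}}^{t_i}\!V_t\big(\sqrt{\alpha_\pm c_th\ell}\big)dt.$$

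**STEP 1.** We show that, on $\mathcal G$,
$$E_sQ_i^--C\theta B_n\le E_s\big[Z_i^2I_{\{|Z_i|\le v\}}-IV_i\big]+\gamma\Gamma(v^2/\gamma)\le E_sQ_i^++C\theta B_n.\tag{14}$$
Choose smooth functions $\psi_\pm$ with $|\psi_\pm^{(j)}|\le Cn^j$ for $j\le2$ and
$$I_{\{|z|\le v-h\}}\le\psi_-(z)\le I_{\{|z|\le v\}}\le\psi_+(z)\le I_{\{|z|\le v+h\}}.$$
It suffices to prove (14) with the truncated square replaced by $G(z)=z^2\psi_\pm(z)$, for both signs. We apply (6), noting that
$$EG(\sqrt\gamma U)=\gamma-\gamma\Gamma(v^2/\gamma)+O(h\ell).$$

Put $w_t=\sqrt{\gamma(1-t)}$ and $g(z)=z^2-G(z)$. Then
$$u(t,z)=z^2+w_t^2-r(t,z),\qquad r(t,z)=Eg(z+w_tU)\ge0.$$
Let $\lambda_t=\ell^2\min\{n^2,(1-t)^{-1}\}$, so that $\int_0^1\lambda_tdt\le C\ell^3$. Let $\pi(t,z)=P(|z+w_tU|>v-1)$. We claim that
$$|u|+|u'|+|u''|\le C\lambda_t\quad\text{for all }z,\qquad|r'|+|r''|\le C\lambda_t(\pi+n^{-3})\quad\text{for }|z|\le2v.\tag{15}$$
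To see this, put the derivatives either on $G$ and $g$, at a cost $Cn^2$, or on the Gaussian density, at a cost $C(1+U^2)/(1-t)$. The first bound follows from $G\le C\ell$. For the second, use that $g$ vanishes on $[-v+1,v-1]$ and $g(y)\le y^2$, and split the expectation at $|U|=4\sqrt\ell$. The bound on $r''$ extends to $|z|>2v$, since there $\pi\ge1/2$ and $r''=2-u''$.

By (5), $Z(t)$ differs from its continuous martingale part by more than $1$ with conditional probability at most $Cp$. That part has bracket at most $(\gamma+\eta)t$. The exponential martingale inequality therefore gives
$$E_s\pi(t,Z(t))\le2e^{-(v-2)^2/(2\gamma+2\eta)}+Cp\le C(n^{-\omega}+p),\qquad P_s(|Z(t)|>\theta v)\le n^{-\delta}.\tag{16}$$
By (13), (15) and (16), the volatility term of (6) equals
$$\int_0^1E_s\big[(c_t-\gamma)(1-r''/2)\big]dt=E_sIV_i-\gamma+o(p).$$
The drift term is $O(\sqrt h\,\ell^3)=o(p)$.

Consider the jump term. We always have $|\int Du\,d\tilde F_t|\le C\lambda_tp$, and the integrands of $Q_i^\pm$ are at most $CB_n$. By (16), the event $\{|Z(t)|>\theta v\}$ thus contributes $o(p)$ both to the jump term and to $E_sQ_i^\pm$. So let $|z|\le\theta v$. Note that $\pi(t,y)\le n^{-\delta}$ whenever $|y|\le(1-\theta)v$.

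For $|x|\le(1-2\theta)v$, Taylor's formula and (15) give $Du=x^2(1+O(\lambda_tn^{-\delta}))$.

For $|x|>(1-2\theta)v$ we bound the three terms of $Du$ separately. We have
$$0\le u(t,z)\le\theta^2v^2+c_+,\qquad|u'(t,z)|\le2\theta v+C\lambda_tn^{-\delta}.$$
By (5), the last two terms of $Du$ integrate over this range to $O((\theta+\lambda_tn^{-\delta})B_n)$. The first term $u(t,z+x)$ is nonnegative. It is at most $(z+x)^2+c_+\le(1+C\theta)x^2$, and it is at most $n^{-\delta}$ when $|x|>(1+2\theta)v$.

Consequently, up to an error $O((\theta+\lambda_tn^{-\delta})B_n)$, the integral $\int Du\,d\tilde F_t$ lies between $V_t((1-2\theta)v\sqrt h)$ and $V_t((1+2\theta)v\sqrt h)$. On $\mathcal G$, both arguments lie between $\sqrt{\alpha_-c_th\ell}$ and $\sqrt{\alpha_+c_th\ell}$. This proves (14).

**STEP 2.** We show that
$$E_{s'}\Gamma(v^2/\gamma)=\tau_n+o(p),\qquad\tau_n\le n^{-\omega+o(1)}+Cn^{-4}.\tag{17}$$
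Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[1-\theta,1+\theta]$ and to $0$ outside $[1-2\theta,1+2\theta]$. Regard
$$\Gamma(\alpha\ell\,\hat c_i/\gamma)\,\chi(\hat c_i/\gamma)$$
as a function of $Z_{i-k},\dots,Z_{i-1}$. For $x\ge1$, the function $\Gamma$ and its first two derivatives are $O(\sqrt x\,e^{-x/2})$. Hence this function has $C^2$ norm at most $n^{-\omega+o(1)}$ in each variable, uniformly in the others.

Replace $Z_{i-1},\dots,Z_{i-k}$, in this order, by independent $N(0,\gamma)$ variables. By Lemma 1 and (13), the conditional expectation changes by at most $kn^{-\omega+o(1)}(\eta+p)=o(p)$. Removing $\chi$ costs $O(n^{-4})$ both before and after the replacement, by Lemma 2. After the replacement, $\hat c_i/\gamma$ equals a $\chi_k^2/k$ variable outside an event of probability $O(n^{-4})$. Both parts of (17) follow.

**STEP 3.** Let $\zeta_i=Z_i^2I_{\{|Z_i|\le v\}}-(1-\tau_n)IV_i$. The variables $\zeta_i-Q_i^\pm$ are $\mathcal F_{t_i}$-measurable and bounded by $C\ell^3$. Since $\tau_n|IV_i-\gamma|\le\tau_n\eta=o(p)$, (14) and (17) give
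$$E_{t_{i-k-1}}(\zeta_i-Q_i^+)\le C\theta B_n,\qquad E_{t_{i-k-1}}(\zeta_i-Q_i^-)\ge-C\theta B_n.$$
After subtraction of these conditional means, terms whose indices differ by more than $k$ are orthogonal. Their average therefore has $L^2$ norm at most $C\ell^3\sqrt{kh}=o(p)$. Finally,
$$\widehat{IV}_n(\alpha)-IV=(1-\tau_n)^{-1}h\sum_{i>k}\zeta_i+O(kh),\qquad h\sum_{i>k}Q_i^\pm=Q(\alpha_\pm)+O(kh),$$
with $\tau_n\to0$ and $Q(\alpha_\pm)\le CB_n$. So the left side of (9) is at most $C\theta B_n$ for large $n$, and $\theta$ is arbitrary. ∎

### A.3. Proof of Theorem 2

Choose $H'\in(H,\beta)$, $s_0\in(1/2,1)$ and $\alpha'$ with $\alpha<\alpha'<2s_0(\beta-H')$. Fix $s_0<s_1<s_2<1$, and put
$$\eta=h^{H'},\qquad K=\sqrt{\alpha\ell},\qquad R=\sqrt{\alpha'\ell}.$$
Let $\xi$ be the compensated sum of the jumps of $X$ of size at most $\varepsilon$ over one sampling interval, divided by $\sigma\sqrt h$. It is centred and infinitely divisible, with Lévy measure carried by $[-K,K]$ and variance
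$$m=\sigma^{-2}\int_{|x|\le\varepsilon}x^2\nu(dx)\le CB_n=o(\eta).$$
We may assume $m>0$. Let $f_t$ be the density of $\sqrt t\,U+\xi$. We construct a martingale $Z$ on $[0,1]$, without small jumps, whose terminal density is $f_1$.

**STEP 1. Comparison of $f_t$ and $\phi_t$ for $t\in[s_0,1]$.** By Jensen's inequality,
$$f_t(y)/\phi_t(y)=Ee^{y\xi/t-\xi^2/(2t)}\ge1-m.$$
By Taylor's formula,
$$f_t(y)-\phi_t(y)=E\Big[\xi^2\int_0^1(1-w)\phi_t''(y-w\xi)\,dw\Big].\tag{18}$$
Thus $|f_t-\phi_t|\le Cm$. For $|y|\le R$ this is at most $\eta\phi_t(y)$, because $\alpha'/(2s_0)<\beta-H'$.

For the tails, take $\lambda=K^{-1}\log(1/m)$. Then $Ee^{\pm\lambda\xi}\le\exp(me^{\lambda K}/K^2)\le2$, so
$$P(|\xi|>x)\le4m^{x/K}.\tag{19}$$
Let $\varpi=(K/R)^{1/2}<1$, a constant. Take $|y|>R$ and $x=\varpi|y|$. On $\{|\xi|\le x\}$, the second derivative in (18) is bounded by $Ce^{-(1-\varpi)^2y^2/4}\le n^{-\delta}y^{-4}$. Since $x/K>1/\varpi$, (19) gives
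$$E[\xi^2I_{\{|\xi|>x\}}]\le Cx^2m^{x/K}\le Cm\,x^2m^{(1-\varpi)x/K}\le mn^{-\delta}y^{-4}.$$
Therefore $\rho_t:=(f_t-\phi_t-\eta\phi_t)_+$ satisfies
$$0\le\rho_t(y)\le mn^{-\delta}y^{-4}I_{\{|y|>R\}},\qquad|f_t-\phi_t-e[\rho_t]|\le C\eta\phi_t.\tag{20}$$

**STEP 2. The tail is supplied by jumps.** Let $Z$ be a standard BM on $[0,s_0]$. On $[s_0,s_1]$ use Lemma 3, with $\gamma=1$ and the functions $\rho_t/(s_1-s_0)$. The jumps have size at least $R-1>K$, and their kernel $N$ satisfies
$$\int|x|^YN(t,z,dx)\le Cmn^{-\delta}.\tag{21}$$
For $t\ge s_1$ put $g_t=\phi_{t-s_1}*g_{s_1}$, where $g_{s_1}$ is the density of $Z(s_1)$. By (7), the remaining discrepancy is
$$D_t:=f_t-g_t=\frac1{s_1-s_0}\int_{s_0}^{s_1}\phi_{t-s}*\big(f_s-\phi_s-e[\rho_s]\big)ds.$$
It solves the heat equation and has zero mass and zero first moment. By (20),
$$|D_t|\le C\eta\phi_t,\qquad\int y^2D_t(y)dy=m+O(mn^{-\delta}).\tag{22}$$

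**STEP 3. The rest is supplied by volatility.** Define
$$\Psi_t(y)=\int_y^\infty(x-y)D_t(x)dx=\int_{-\infty}^y(y-x)D_t(x)dx.$$
Then $\Psi_t''=D_t$ and $\partial_t\Psi_t=D_t/2$. Using the first formula for $y\ge0$ and the second for $y\le0$, we get $|\Psi_t|+|\Psi_t'|\le C\eta\phi_t$.

Fix a smooth probability density $\varsigma$ supported in $(s_2,1)$. For $t\in[s_1,1]$ set
$$\tilde g_t=g_t+D_t\int_0^t\varsigma,\qquad\Theta(t,y)=\frac{2\Psi_t(y)}{\tilde g_t(y)}.$$
The function $\tilde g_t$ is a convex combination of $g_t$ and $f_t$. It is at least $\phi_t/2$, so $|\Theta|\le C\eta$. Moreover $\tilde g_1=f_1$ and
$$\partial_t\tilde g_t=\tfrac12\big((1+\varsigma(t)\Theta)\tilde g_t\big)''.\tag{23}$$

We next bound the derivatives of $\Theta$ for $t\ge s_2$. The function $\tilde g_t$ is the density of $\sqrt{t-s_1}\,U+M$ for some independent variable $M$. By Jensen's inequality,
$$\exp\Big(\tfrac12E\big[U^2\,\big|\,\sqrt{t-s_1}\,U+M=y\big]\Big)\le\frac{(2\pi(t-s_1))^{-1/2}}{\tilde g_t(y)}\le Ce^{y^2}.$$
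Differentiating the Gaussian convolution now gives $|\tilde g_t'|+|\tilde g_t''|\le C(1+y^2)\tilde g_t$. Since $\partial_t\tilde g_t=\tilde g_t''/2+\varsigma D_t$, we obtain
$$|\Theta'|+|\partial_t\Theta|\le C\eta(1+y^2),\qquad t\in[s_2,1].\tag{24}$$

On $[s_1,1]$, continue $Z$ as the driftless diffusion with squared volatility $1+\varsigma(t)\Theta(t,Z(t))$. This equation is well posed, as its coefficient is bounded, bounded away from zero and locally Lipschitz. We use the superposition principle [8, Theorem 2.6]: a weakly continuous probability solution of a Fokker–Planck equation with bounded measurable coefficients is the family of marginals of a solution of the associated martingale problem. By (23) and uniqueness, $Z(t)$ has density $\tilde g_t$. In particular $Z(1)$ has density $f_1$. Also, by (22),
$$E\int_{s_2}^1\varsigma(t)\Theta(t,Z(t))dt=\int_{s_2}^1\varsigma(t)\int2\Psi_t(y)\,dy\,dt=m+O(mn^{-\delta}).\tag{25}$$

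**STEP 4. Enforcing the Hölder bound on every path.** Let $\tau^*$ be the infimum of the times $t\ge s_2$ at which $|Z(t)|>\ell^2$, or $|Z(t)-Z(s)|>\ell(t-s)^H$ for some $s\in[s_2,t]$. By (19) and (22), $P(|Z(s_2)|>\ell^2/2)=o(n^{-2})$. After $s_2$, $Z$ is a BM run with a clock of speed at most $2$. Since $H<1/2$, its $H$-Hölder seminorm there has Gaussian tails. Hence $P(\tau^*<1)\le n^{-2}$.

Modify $Z$ after $\tau^*$ by using the squared volatility
$$1+\varsigma(t)\,\Theta\big(t\wedge\tau^*,Z(t\wedge\tau^*)\big).$$
This changes the law of $Z(1)$ by at most $n^{-2}$ in total variation, and (25) by $O(n^{-2})$. The new squared volatility equals $1$ on $[0,s_2]$ and at time $1$, and is within $C\eta$ of $1$ everywhere. By (24), its $H$-Hölder seminorm is at most $C\eta\ell^5$.

**STEP 5. Conclusion.** Concatenate $n$ independent copies of the modified $Z$, scaling time by $h$ and space by $\sigma\sqrt h$. Add an independent Lévy process with triplet $(a,0,\nu|_{\{|x|>\varepsilon\}})$, and call the result $X^n$.

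Property (i) follows by adding the $n$ total variation errors. Since $c^n=\sigma^2$ at the grid points, the Hölder seminorm of $c^n$ on $[0,1]$ is at most $C\eta\ell^5h^{-H}\le n^{-\delta}$. By (21), $\int|x|^YF_t^*(dx)\le Cp^{-1}mn^{-\delta}$, which is polynomially small. This quantity also bounds $|a_t^n-a|=|\int_{|x|>1}xF_t^*(dx)|$. Thus (ii) and (iii) hold.

Finally, $IV^n/\sigma^2-1$ is an average of $n$ i.i.d. variables bounded by $C\eta$, with mean given by (25) up to $O(n^{-2})$. So the norm in (iv) is at most $C(mn^{-\delta}+n^{-2}+\eta\sqrt h)=o(p)$. ∎

### A.4. Proof of Theorem 3(a)

Under A2′ we have $0\le Q(\alpha_-)\le Q(\alpha_+)\le L(\alpha_+c_+h\ell)^\beta$. Theorem 1, with $\alpha_+\downarrow\alpha$, gives the bound for the recentred estimator. Letting $\alpha\downarrow2-Y-2H$ gives the upper bound for $R_n$.

For the lower bound, fix $\sigma^2\in(c_-,c_+)$ and $0<\alpha<2-Y-2H$, and put $\varepsilon=\sqrt{\alpha\sigma^2h\ell}$. Let $\nu$ have mass $L\varepsilon^{-Y}/2$ at each of $\pm\varepsilon$. The Lévy process $X$ with triplet $(0,\sigma^2,\nu)$ belongs to $\mathcal S$. For large $n$, so does the process $X^n$ of Theorem 2, whose jump kernel is $F^*$ alone.

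Put $\Delta=L\varepsilon^{2-Y}$. By (i) and the triangle inequality, every estimator satisfies
$$E_X|T_n-\sigma^2|+E_{X^n}|T_n-\sigma^2-\Delta|\ge(1-1/n)\Delta.$$
By (iv), $R_n\ge(1-o(1))\Delta/2$. Now let $\sigma^2\uparrow c_+$ and $\alpha\uparrow2-Y-2H$. ∎

### A.5. Proof of Theorem 3(b) and (c)

Any admissible $f$ in (11) shows that $\kappa_Y<\infty$.

**STEP 1. Upper bound.** We may assume $\beta\le H\le1/2$. Take $k=\lceil n^{2H/(1+2H)}\rceil$, and let $\tilde c_i$ be $\hat c_i$ clipped to $[c_-,c_+]$. Since $2H/(1+2H)>\beta$, we have $d_k^2=o(p)$. Also $kh=O(\sqrt h)$.

Fix $f\in C_c^\infty$ with $Ef''(U)=2$. The function $\psi(w)=Ef(\sqrt w\,U)$ has $\psi'(1)=1$. Set
$$\zeta_i=\tilde c_i\big(1+f(Z_i/\sqrt{\tilde c_i})-\psi(1)\big).$$
Apply (6) with $s=t_{i-1}$, $\gamma=c_s$ and $G=f(\cdot/\sqrt{\tilde c_i})$, on the event $|\tilde c_i-\gamma|\le d_k$. The Gaussian term contributes
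$$\tilde c_i\big(1+\psi(\gamma/\tilde c_i)-\psi(1)\big)=\gamma+O(d_k^2).$$
The volatility and drift terms are $O(h^H)$, and the jumps with $|x|>h^{-1/2}$ contribute $O(h)$.

For the other jumps, A2′ gives $\int_{|x|\le h^{-1/2}}|x|^Y\tilde F_t(dx)\le Lp$. Their contribution to the integrand of (6) therefore lies between
$$-Lp\gamma^{-Y/2}S^-_{f_*}(t,Z(t)/\sqrt\gamma)\quad\text{and}\quad Lp\gamma^{-Y/2}S^+_{f_*}(t,Z(t)/\sqrt\gamma),$$
where $f_*(y)=f(y\sqrt{\gamma/\tilde c_i})$. Because $x^2\wedge|x|\le|x|^Y$, we have $|S^\pm_{f_*}-S^\pm_f|\le C\|f_*-f\|_{C^2}\le Cd_k$. For the same reason, $S_f^\pm$ is bounded and Lipschitz in $z$. By A1 and (5), $Z(t)/\sqrt\gamma$ is uniformly close, in conditional probability, to the rescaled increment of $W$. It follows that
$$-Lc_+^\beta pI^-(f)-\epsilon_n\le E_s(\zeta_i-IV_i)\le Lc_+^\beta pI^+(f)+\epsilon_n,\qquad\epsilon_n=O(h^H)+o(p),$$
with $IV_i$ as in A.2.

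The $\zeta_i$ are bounded. So the martingale part of their average, the first $k$ intervals, and the exceptional events of Lemma 2 contribute $O(\sqrt h)$ in $L^2$. The estimator
$$h\sum_{i>k}\zeta_i-\tfrac12Lc_+^\beta p\,\big(I^+(f)-I^-(f)\big)$$
thus has risk at most $\frac12Lc_+^\beta p\,(I^+(f)+I^-(f))+O(h^H)+o(p)$. This gives the upper bounds in (b) and (c).

**STEP 2. Duality.** Call a kernel $\Phi(t,z,dx)$ a *control* if $\int|x|^Y\Phi(t,z,dx)\le1$ for all $(t,z)$ and $\Phi$ is carried by a fixed compact subset of $\mathbb R\setminus\{0\}$. Its first order effect on the terminal density is
$$e_\Phi=\int_0^1\!\iint\mathcal K_{1-t}(\cdot-z,x)\,\Phi(t,z,dx)\,\phi_t(z)\,dz\,dt.$$
This belongs to the Banach space with norm $\|\cdot\|_Y$, because
$$\|\mathcal K_w(\cdot-z,x)\|_Y\le Cw^{-1/2}(1+|z|^Y)\quad\text{for bounded }x\text{ and }w\le2.\tag{26}$$
The set $\mathcal C$ of differences $e_{\Phi^0}-e_{\Phi^1}$ is convex and contains $0$. We claim that $\kappa\phi''$ lies in its closure whenever $0<\kappa<\kappa_Y$.

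Suppose not. By the Hahn–Banach theorem there is a measurable $f$, with $|f(y)|\le C(1+|y|^Y)$, such that
$$\sup_{e\in\mathcal C}\int fe<\kappa\int f\phi''.$$
The supremum equals $I^+(f)+I^-(f)$. To see this, maximize at each $(t,z)$ over controls that vanish or charge one point of a finite set, and let that set increase to a dense one. We may normalize $\int f\phi''=2$, so that $I^+(f)+I^-(f)<2\kappa$. We now regularize $f$ in order to contradict (11).

For $w<1$ let $f_w(y)=w^{-1}u_f(w,\sqrt w\,y)$. Then $u_{f_w}(t,z)=w^{-1}u_f(wt,\sqrt w\,z)$, whence
$$Ef_w''(U)=2,\qquad I^\pm(f_w)\le w^{Y/2-2}I^\pm(f).$$
Taking $w$ close to $1$, we may assume that $f$ is smooth, with all derivatives $O(1+|y|^Y)$.

Next let $f^R=f\chi(\cdot/R)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ on $[-1,1]$. Fix $(t,z)$ and $M>1$. For $|x|\le M$, the quotient defining $S^\pm_{f^R}$ converges uniformly, as $R\to\infty$, to that of $f$. For $|x|>M$ we use
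$$u_{f^R}(t,y)=\chi(y/R)u_f(t,y)+O\big((1+|y|^Y)/R\big).$$
It shows that the quotient for $f^R$ equals $\chi((z+x)/R)$ times the quotient for $f$, up to $O_z(M^{1-Y}+R^{-1})$. Since $S_f^\pm\ge0$, we get $\limsup_RS^\pm_{f^R}\le S_f^\pm$. Also $S^\pm_{f^R}(t,z)\le C(1+|z|^Y)$ uniformly in $R\ge1$. By Fatou's lemma, $\limsup_RI^\pm(f^R)\le I^\pm(f)$, while $E(f^R)''(U)\to2$. This contradicts $\kappa<\kappa_Y$ and proves the claim.

**STEP 3. Two models with identical sampling laws.** Fix $\tau\in(0,1]$ and put $T=1+\tau$. Let $\zeta>0$ be small, depending on $\tau$ and on the constants of the class. Suppose that $\kappa>0$ and controls $\Phi^0,\Phi^1$ satisfy
$$\|e_{\Phi^0}-e_{\Phi^1}-\kappa\phi''\|_Y\le\zeta.\tag{27}$$
For small $q>0$, put $\gamma_0=1$ and $\gamma_1=1+2\kappa q/T$. We construct martingales $Z^0,Z^1$ on $[0,T]$, started at $0$, with constant squared volatilities $\gamma_0,\gamma_1$.

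On $[0,1]$ give $Z^j$ the jump kernel $q\Phi^j$, and let $\mu^j$ be the density of $Z^j(1)$. Iterating (12) once, and using (26) and dominated convergence as $\gamma_1\to1$, we obtain
$$\mu^j=\phi_{\gamma_j}+qe_{\Phi^j}+o(q)\quad\text{in }\|\cdot\|_Y.$$
Let $d=\mu^0-\phi_{(\gamma_1-1)\tau}*\mu^1$. Since $\gamma_1+(\gamma_1-1)\tau=1+2\kappa q$ and $\phi_{1+2\kappa q}=\phi+\kappa q\phi''+o(q)$, (27) gives $\|d\|_Y\le2\zeta q$ for small $q$. The function $d$ has zero mass and zero first moment. Hence its positive and negative parts $d_\pm$ have equal masses and equal first moments.

After time $1$, let $Z^j$ run without jumps until the remaining variance $w=\gamma_j(T-t)$ has fallen to $\tau/2$. From then on use Lemma 3, with
$$\rho^0_t=\frac2\tau\,\phi_{\tau-w}*d_-,\qquad\rho^1_t=\frac{2\gamma_1}\tau\,\phi_{\tau-w}*d_+.$$
The lower bound required in that lemma holds with $c_0$ depending only on $\tau$, because $\mu^j\to\phi$ in $L^1$. By (7), the terminal densities are
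$$\phi_\tau*\mu^0+\phi_\tau*d_-+\mathcal E\qquad\text{and}\qquad\phi_{\gamma_1\tau}*\mu^1+\phi_\tau*d_++\mathcal E.$$
The term $\mathcal E$ is the same in both, since $e[\rho]-\rho$ depends only on the mass and first moment of $\rho$. The difference of the two densities is $\phi_\tau*(d+d_--d_+)=0$. The jump kernels of this last stage have $Y$-th moment at most $C_\tau\zeta q$, which is at most $q$ by the choice of $\zeta$.

Fix $\sigma^2\in(c_-,c_+)$ and take $q=L\sigma^{-Y}T^{-\beta}p$. Concatenate $n$ independent copies of $Z^j$, scaling time by $h/T$ and space by $\sigma\sqrt{h/T}$. The resulting jump kernels have $Y$-th moment at most $L$. For large $n$, jumps larger than $1$ occur only in the last stage, so the drift is at most $C_\tau\zeta L\le A$. Both processes therefore belong to $\mathcal S$, for every $H$. Their samples have the same law, and their integrated variances differ by $2\kappa q\sigma^2/T$. Hence
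$$R_n\ge\kappa L\sigma^{2\beta}T^{-1-\beta}p\quad\text{for large }n.\tag{28}$$

**STEP 4. Conclusion.** Condition (27) holds with $\Phi^0=\Phi^1=0$ and a small $\kappa>0$. So (28) gives the lower bound in (b). Together with Step 1, it also gives $\kappa_Y>0$. By Step 2, (27) can be achieved for every $\kappa\in(0,\kappa_Y)$. Letting $\kappa\uparrow\kappa_Y$, $\tau\downarrow0$ and $\sigma^2\uparrow c_+$ in (28) proves (c). ∎

### A.6. Proof of Proposition 1

(a) Only the lower bound is needed. Use the pair of processes in A.4, with $\alpha$ so small that $8\sqrt\alpha<\beta-H'$ in the notation of A.3. For $|\lambda|\le8\sqrt\ell$,
$$Ee^{\lambda\xi}\le\exp\big(m\lambda^2e^{|\lambda|K}\big)\le\exp\big(64\,\ell\,m\,n^{8\sqrt\alpha}\big)\le1+\eta.$$
Since $f_t(y)/\phi_t(y)\le Ee^{y\xi/t}$, the function $\rho_t$ vanishes for $|y|\le4\sqrt\ell$. Chernoff's bound then gives $\int\rho_t\le4n^{-8}$. By (20) and the Cauchy–Schwarz inequality, $\int|y|\rho_t\le Cn^{-4}$.

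So $X^n$ jumps with probability $O(n^{-7})$, and the drift compensating its jumps is $O(n^{-3})$. Suppress the jumps and keep this drift. The resulting process is continuous, so its jumps are trivially exogenous. It belongs to $\mathcal S$ and coincides with $X^n$ outside an event of probability $O(n^{-7})$. The Lévy process $X$ also has exogenous jumps. The argument of A.4 now gives a lower bound of order $B_n$.

(b) Take $k=\lceil\sqrt n\rceil$, and clip $\hat c_i$ to $\tilde c_i\in[c_-,c_+]$. Then $d_k$ is polynomially small, and we fix an integer $j_0$ with $d_k^{j_0+1}\le h$. Define weights $w_j$ by the polynomial identity
$$\sum_{j=1}^{j_0}w_j(1-x^j)=\sum_{j=1}^{j_0}\frac{(1-x)^j}{j}.$$
At $x=e^{-y}$, the right side is $y+O(|y|^{j_0+1})$ as $y\to0$. For a small $\theta>0$, put $\lambda_j=\sqrt{2j\theta\ell}$ and
$$\zeta_i=\tilde c_i+\frac1{\theta\ell}\sum_{j=1}^{j_0}w_j\big(1-n^{j\theta\tilde c_i}\cos(\lambda_jZ_i)\big).$$
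This is a local version of the characteristic function estimators of [12] and [13], with the logarithm replaced by its Taylor polynomial.

Let $s=t_{i-1}$. If $H>\beta$, put $\gamma=c_s$ and $\epsilon_n=h^{H\wedge1/2}$. In the case of no leverage, put $\gamma=IV_i$ and $\epsilon_n=\sqrt h$. In both cases, up to a conditional $L^1$ error $O(\epsilon_n)$, $Z_i$ is the sum of $\Delta_iJ/\sqrt h$ and a conditionally independent $N(0,\gamma)$ variable. Therefore
$$E_s\cos(\lambda_jZ_i)=n^{-j\theta\gamma}E_s\cos\big(\lambda_j\Delta_iJ/\sqrt h\big)+O(\lambda_j\epsilon_n).$$
Splitting the rescaled jumps at $1/\lambda_j$ and using (5), we get
$$0\le1-E_s\cos\big(\lambda_j\Delta_iJ/\sqrt h\big)\le Cp\lambda_j^Y.$$
On the event $|\tilde c_i-\gamma|\le2d_k$, the polynomial identity with $y=\theta\ell(\gamma-\tilde c_i)$ gives
$$|E_s(\zeta_i-IV_i)|\le C\big(p\ell^{-\beta}+h\ell^{j_0}+n^{j_0\theta c_+}\epsilon_n\big).$$
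Since $|\zeta_i|\le Cn^{j_0\theta c_+}$, the martingale part of $h\sum_{i>k}(\zeta_i-IV_i)$, the exceptional events of Lemma 2, and the first $k$ intervals contribute $O(n^{j_0\theta c_+}\sqrt h)$ in $L^2$. For small $\theta$, every term other than $p\ell^{-\beta}=(n\log n)^{-\beta}$ is polynomially smaller than $p$. ∎
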